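\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\SSS}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\Qad}{\mathcal Q_{\mathrm{ad}}}
\newcommand{\Qpr}{\mathcal Q_{\mathrm{pr}}}
\newcommand{\Cs}{C_{\mathrm{stab}}}
\newcommand{\Ca}{C_{\mathrm{an}}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\supp}{\operatorname{supp}}

\title{\textbf{A Short Proof of the DeepONet Error Bounds for
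Logarithmically Stable Inverse Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the DeepONet error bounds of Wu, Li and Lin for
logarithmically stable inverse problems, both in abstract form and for
three-dimensional inverse acoustic scattering. Both bounds follow from one
explicit ReLU network with three hidden layers, whose output is a convex
combination of stored solutions with nearby measurements. The argument needs
no approximate multiplication, boundary-layer estimate, or measurable
selection. In the scattering problem it needs no decoder either. There the
bound holds uniformly over the prior class, and all constants are independent
of the encoder and reconstruction dimensions.
\end{abstract}

\noindent\textbf{Keywords:} DeepONet; ReLU networks; partition of unity;
logarithmic stability; inverse scattering.

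\section{Introduction}

A deep operator network (DeepONet) approximates a map between function spaces
by taking finitely many measurements of the input, passing them through a
neural network, and using the result as the coefficients of a finite
expansion. The architecture is due to Lu et al.\ \cite{LJP+21} and builds on a
theorem of Chen and Chen \cite{CC95}. Lanthaler, Mishra and Karniadakis
\cite{LMK22} analyzed its error by assigning one term to each of the three
stages. Liu and Shen \cite{LS26} studied a uniform version of this splitting
for Banach spaces and general moduli of continuity.

For inverse problems, the available modulus is often only logarithmic.
Alessandrini \cite{Ale88} proved such an estimate for the conductivity
problem, and H\"ahner and Hohage \cite{HH01} proved one for acoustic medium
scattering. Lerma Pineda and Petersen \cite{LP23} approximated inverse maps by
networks on finite-dimensional subspaces, where Lipschitz stability is
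restored. De Hoop, Kovachki, Lassas and Nelsen \cite{HKLN25} extended the
inverse map of impedance tomography and approximated the extension by neural
operators.

Wu, Li and Lin \cite{WLL26} obtained DeepONet bounds in terms of network size
directly from logarithmic stability. Their main results are an abstract
estimate \cite[Theorem~3.1]{WLL26} and its counterpart for inverse scattering
\cite[Theorem~4.5]{WLL26}. Their proof approximates the target by a step
function on a grid, shifted so that its faces have measure zero. It then
softens the indicators of the cells, controls the measure of the boundary
layers, and implements the softened indicators with the multiplication
networks of Yarotsky \cite{Yar17}. For scattering, it also constructs a
decoder by the Kuratowski--Ryll-Nardzewski selection theorem, estimates its
accuracy, and repeats the grid argument for the decoded inverse map.

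\subsection{Main contributions}

We replace all of these steps by Lemma~\ref{lem:average}, whose proof is a
volume comparison and a telescoping sum. The lemma says that if close inputs
have close outputs at one scale, then a network of depth three predicts the
outputs with the same tolerance. It applies to an arbitrary set of
input--output pairs with bounded inputs, which need not be the graph of a
function. This is why the decoder disappears: we never have to choose among
contrasts that share the same truncated data.

Theorems~\ref{thm:abstract} and~\ref{thm:scattering} below contain
\cite[Theorems~3.1 and~4.5]{WLL26}, respectively. No result of \cite{WLL26} is
used. Beyond textbook facts, the only input is the H\"ahner--Hohage estimate,
which supplies the stability exponent for scattering and is also quoted
without proof in \cite{WLL26}.

The ingredients of the lemma have precedents. Averaging over a finite net goes
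back to Leray and Schauder \cite{LS34} and appears in operator learning in
\cite{Zap24,LS26}, with weights normalized by division. We normalize by
telescoping, an additive variant of the partition of unity in
\cite[Theorem~2.13]{Rud87}. Yarotsky \cite{Yar18} used exact ReLU partitions
of unity on triangulated grids. The closest architecture known to us is the
threshold network of Mikulincer and Reichman \cite{MR22} for monotone
interpolation, which also consists of coordinate tests, one detector per
sample, cumulative sums, and a telescoping output. We retain the three-term
splitting of \cite{LMK22} in Section~\ref{sec:error}. From \cite{WLL26} we
retain the setting and the comparison of two far-field patterns through their
low modes and tails.

\subsection{Setting and network architecture}

Let $X$ and $Y$ be separable Hilbert spaces, let $D_G\subset X$ be closed, and
let $G:D_G\to Y$ be the continuous inverse map to be approximated. We write
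$|\cdot|_1$ and $|\cdot|_2$ for the $\ell^1$ and Euclidean norms. Lipschitz
constants refer to the Euclidean norm.

A ReLU network of \emph{depth} $d$ is a map
$W_{d+1}\circ\sigma\circ W_d\circ\cdots\circ\sigma\circ W_1$, where the $W_i$
are affine and $\sigma(t)=\max\{t,0\}$ acts coordinatewise. Its \emph{size} is
the total number of nonzero weights and biases. A DeepONet is a composition
\[
 X\xrightarrow{\ \cE\ }\RR^m\xrightarrow{\ \cA\ }\RR^p
 \xrightarrow{\ \cR\ }Y
\]
of a Borel \emph{encoder} $\cE$, a ReLU network $\cA$, and an affine
\emph{reconstructor} $\cR$. We denote composition by juxtaposition. Given a
Borel probability measure $\mu$ with $\mu(D_G)=1$ and a Lipschitz
\emph{projector} $\cP:Y\to\RR^p$, the total and reconstruction errors are
\[
 \mathscr E:=\|\cR\cA\cE-G\|_{L^2(\mu;Y)},\qquad
 \mathscr E_{\cR}:=\|\cR\cP G-G\|_{L^2(\mu;Y)}.
\]
These definitions agree with those of \cite{WLL26}. The extension of $G$ to
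$X$ introduced there does not affect either error.

Section~\ref{sec:approx} constructs the network. Sections~\ref{sec:error}
and~\ref{sec:scattering} deduce the abstract bound and the scattering bound,
and Section~\ref{sec:conclusion} summarizes the argument.

\section{Abstract approximation of the inverse map}\label{sec:approx}

In this section and the next we work under the following hypothesis.

\begin{assumption}[Logarithmic stability]\label{ass:stab}
For some $\Cs>0$ and $\beta,\tau\in(0,1)$,
\[
 \|Gf-Gg\|_Y\le \Cs\,\bigl|\log\|f-g\|_X\bigr|^{-\beta}
 \qquad\text{if } f,g\in D_G \text{ and } \|f-g\|_X\le\tau .
\]
\end{assumption}

We set $|\log0|^{-\beta}=0$, so that $t\mapsto|\log t|^{-\beta}$ is increasing
on $[0,1)$.

\begin{theorem}[Uniform approximation at depth three]\label{thm:approx}
Suppose Assumption~\ref{ass:stab} holds. Let $K\subset\RR^m$ be nonempty and
compact, and let $\cD:\RR^m\to X$ and $\cP:Y\to\RR^p$ be Lipschitz, with
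$\cD(K)\subset D_G$. Put $c_0=9$. There is $c_1>0$ such that, for each
$\eta\in(0,1)$, some ReLU network $\cA_\eta$ satisfies
$\sup_{z\in K}|\cA_\eta z-\cP G\cD z|_2\le\eta$ and
\begin{equation}\label{eq:size}
 \mathrm{size}(\cA_\eta)\le c_0(p+1)\exp\bigl(c_1m\eta^{-1/\beta}\bigr),
 \qquad \mathrm{depth}(\cA_\eta)=3 .
\end{equation}
\end{theorem}

\begin{proof}
Choose $M\ge1$ with $|z|_1\le M$ on $K$, and choose $\gamma>0$ so large that
\[
 \Lip(\cD)\le e^\gamma,\qquad e^{-\gamma}\le\tau,\qquad
 \Lip(\cP)\Cs\le\gamma^\beta .
\]
Put $T=\eta^{-1/\beta}>1$ and $\delta=e^{-2\gamma T}$. If $z,z'\in K$ and
$|z-z'|_1<\delta$, then $\|\cD z-\cD z'\|_X\le e^{-\gamma T}\le\tau$, so
\[
 |\cP G\cD z-\cP G\cD z'|_2\le\gamma^\beta(\gamma T)^{-\beta}=\eta .
\]
Apply Lemma~\ref{lem:average} below to $\Gamma=\{(z,\cP G\cD z):z\in K\}$.
The size bound follows because $(5M/\delta)^{2m}\le e^{c_1mT}$ with
$c_1=4\gamma+2\log(5M)$.
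\end{proof}

It remains to construct the network. The same construction will be used in
Section~\ref{sec:scattering}.

\begin{lemma}[Local averaging by a ReLU network]\label{lem:average}
Let $0<\delta\le M$ and $\eta\ge0$. Let $\Gamma\subset\RR^m\times\RR^p$ be a
nonempty set such that, for all $(z,y),(z',y')\in\Gamma$,
\begin{equation}\label{eq:onescale}
 |z|_1\le M,\qquad\text{and}\qquad
 |z-z'|_1<\delta\ \Longrightarrow\ |y-y'|_2\le\eta .
\end{equation}
Then there is a ReLU network $\cA$ of depth $3$ and size at most
$9(p+1)(5M/\delta)^{2m}$ such that
\[
 |\cA(z)-y|_2\le\eta\qquad\text{for all }(z,y)\in\Gamma .
\]
\end{lemma}

\begin{proof}
Consider pairs $(z_1,y_1),\dots,(z_J,y_J)\in\Gamma$ with
$|z_i-z_j|_1>\delta/2$ for $i\ne j$. The $\ell^1$ balls of radius $\delta/4$
about the $z_j$ are disjoint and lie in an $\ell^1$ ball of radius $5M/4$.
Comparing volumes gives $J\le J_*:=(5M/\delta)^m$. Fix such a family with $J$
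maximal, put $w_0=1$, and define
\begin{equation}\label{eq:network}
 b_j(z)=\sigma\Bigl(2-\frac2\delta|z-z_j|_1\Bigr),\qquad
 w_j=\sigma(1-b_1-\dots-b_j),\qquad
 \cA=\sum_{j=1}^J(w_{j-1}-w_j)\,y_j .
\end{equation}

Let $(z,y)\in\Gamma$. By maximality, $|z-z_j|_1\le\delta/2$ for some $j$, and
then $b_j(z)\ge1$. Hence
\[
 1=w_0(z)\ge w_1(z)\ge\dots\ge w_J(z)=0,
\]
so the coefficients $w_{j-1}(z)-w_j(z)$ are nonnegative and sum to $1$. If the
$j$th coefficient is nonzero, then $b_j(z)>0$. This means
$|z-z_j|_1<\delta$, and so $|y-y_j|_2\le\eta$ by \eqref{eq:onescale}. Thus
$\cA(z)$ is a convex combination of points within distance $\eta$ of $y$, and
$|\cA(z)-y|_2\le\eta$.

Since $|t|=\sigma(t)+\sigma(-t)$, formula \eqref{eq:network} is a network with
three hidden layers. They consist of the $2mJ$ coordinates of the vectors
$\sigma(\pm(z-z_j))$, then $b_1,\dots,b_J$, then $w_1,\dots,w_J$. Counting the
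parameters of the four affine maps and using $1\le m,J\le J_*$, we get
\[
 \mathrm{size}(\cA)\le 4mJ+(2m+1)J+(J+1)J+p(J+1)\le 9(p+1)J_*^2 .\qedhere
\]
\end{proof}

\section{The DeepONet error estimate}\label{sec:error}

The abstract bound now follows from the triangle inequality.

\begin{theorem}[Abstract DeepONet bound]\label{thm:abstract}
Let the hypotheses of Theorem~\ref{thm:approx} hold with
$K=\supp(\cE_\#\mu)$, and let $c_0,c_1$ be its constants. Suppose that
\[
 \varepsilon_m:=\|\cD\cE-\mathrm{Id}\|_{L^\infty(\mu;X)}\le\tau .
\]
For every $N>c_0(p+1)e^{c_1m}$, there is a ReLU network of depth $3$ and size
at most $N$ for which
\[
 \mathscr E\le
 \Lip(\cR)\left[\frac1{c_1m}\log\frac{N}{c_0(p+1)}\right]^{-\beta}
 +\Lip(\cR\cP)\,\Cs|\log\varepsilon_m|^{-\beta}+\mathscr E_{\cR}.
\]
\end{theorem}

\begin{proof}
Let $T>1$ be the quantity in square brackets and put $\eta=T^{-\beta}$. By
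\eqref{eq:size}, the network $\cA_\eta$ has size at most $N$. For
$\mu$-almost every $f$, we have $f\in D_G$, $z:=\cE f\in K$, and
$\|\cD z-f\|_X\le\varepsilon_m$. Since $\cD z\in D_G$, it follows that
\begin{align*}
 \|\cR\cA_\eta z-Gf\|_Y
 &\le\|\cR\cA_\eta z-\cR\cP G\cD z\|_Y
   +\|\cR\cP G\cD z-\cR\cP Gf\|_Y+\|\cR\cP Gf-Gf\|_Y\\
 &\le\Lip(\cR)\,\eta+\Lip(\cR\cP)\,\Cs|\log\varepsilon_m|^{-\beta}
   +\|\cR\cP Gf-Gf\|_Y .
\end{align*}
Take $L^2(\mu)$ norms.
\end{proof}

\begin{remark}
Inserting the hypothesis $\mathscr E_{\cR}\le C_2\varepsilon_R(p)$ of
\cite[Theorem~3.1]{WLL26} gives the error bound stated there. The accompanying
size bound is \eqref{eq:size}, and the depth bound
$c_2+c_3m\eta^{-1/\beta}$ holds with $c_2=3$ and any $c_3>0$.
\end{remark}

\section{Application to inverse acoustic scattering}\label{sec:scattering}

Fix a wavenumber $k>0$ and constants $s>3/2$, $C_q>0$ and
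$0<\epsilon<s/(s+3)$. Put $\hat s=s/(s+3)-\epsilon$. With $B_1$ the open unit
ball of $\RR^3$, the admissible contrasts are
\[
 \Qad=\{q\in H^s(\RR^3;\mathbb C):\ \supp q\subset B_1,\
 \|q\|_{H^s}\le C_q,\ \operatorname{Im}q\ge0\}.
\]
For $q\in\Qad$ and $\omega\in\SSS^2$, let $u$ solve $\Delta u+k^2(1+q)u=0$ in
$\RR^3$, with $u-e^{ikx\cdot\omega}$ satisfying the Sommerfeld radiation
condition. The far-field pattern $u_q^\infty$ is defined by
\[
 u(r\hat x)=e^{ikr\hat x\cdot\omega}
 +\frac{e^{ikr}}{r}\,u_q^\infty(\hat x,\omega)+O(r^{-2}),
 \qquad \hat x\in\SSS^2,\quad r\to\infty .
\]
The task is to recover $q\in Y:=L^2(B_1)$ from
$u_q^\infty\in X:=L^2(\SSS^2\times\SSS^2)$.

\subsection{DeepONet setup}

Let $Y_{l,j}$, with $l\ge0$ and $1\le j\le2l+1$, be orthonormal spherical
harmonics. For $f\in X$ and $\alpha=(l_1,j_1;l_2,j_2)$, write
$f_\alpha=\langle f,Y_{l_1,j_1}\otimes Y_{l_2,j_2}\rangle$ and
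$|\alpha|=l_1+l_2$. The encoder $\cE_L:X\to\RR^m$ lists the real and imaginary
parts of the $f_\alpha$ with $l_1,l_2\le L$.

Let $\mathbb P_n\subset Y$ be the space of polynomials of degree at most $n$,
and fix any orthonormal basis of it, for instance the
spherical-harmonic--Jacobi basis used in \cite{WLL26}. The projector
$\cP:Y\to\RR^p$ lists the real and imaginary parts of the coefficients in this
basis, and $\cR:\RR^p\to Y$ forms the polynomial with given coefficients. Thus
$\cR$ is a real-linear isometry, $\|\cP\|=1$, and $\cR\cP$ is the orthogonal
projection onto $\mathbb P_n$. The dimensions are
\begin{equation}\label{eq:dims}
 m=2(L+1)^4,\qquad p=2\binom{n+3}{3}\le2(n+1)^3 .
\end{equation}

\begin{assumption}[Uniform analytic bound]\label{ass:analytic}
The prior class $\Qpr$ is a nonempty subset of $\Qad$, and there are $\Ca\ge1$
and $a>0$ such that
\[
 |(u_q^\infty)_\alpha|\le \Ca e^{-2a|\alpha|}
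 \qquad\text{for all } q\in\Qpr \text{ and all }\alpha .
\]
\end{assumption}

This is among the hypotheses of \cite[Theorem~4.5]{WLL26}. There the far-field
patterns of $\Qpr$ are assumed bounded in a class $\mathcal X$ in which, by
definition, $|f_\alpha|\le C\|f\|_{\mathcal X}e^{-c|\alpha|}$. That theorem
also requires $\Qpr$ to be the compact support of a prior and $m$ to be large.
We need neither condition.

\subsection{Quantitative error estimates}

The reconstruction error is a classical Jackson-type estimate. We include a
standard Fourier proof for completeness.

\begin{lemma}[Polynomial reconstruction]\label{lem:jackson}
There is $C_3=C_3(s,C_q)$ such that $\|q-\cR\cP q\|_Y\le C_3p^{-s/3}$ for all
$q\in\Qad$ and all $n$.
\end{lemma}

\begin{proof}
Split the integral
$q(x)=(2\pi)^{-3/2}\int\widehat q(\xi)e^{ix\cdot\xi}\,d\xi$ at
$|\xi|=\Lambda:=(n+1)/e^2$. By Plancherel's theorem, the high-frequency part
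has $L^2$ norm at most $C_q\Lambda^{-s}$. In the low-frequency part, replace
$e^{ix\cdot\xi}$ by $\sum_{j\le n}(ix\cdot\xi)^j/j!$ to obtain a polynomial
$v\in\mathbb P_n$. For $|x|\le1$ and $|\xi|\le\Lambda$, the Taylor remainder
is at most
\[
 \frac{\Lambda^{n+1}}{(n+1)!}\le\Bigl(\frac{e\Lambda}{n+1}\Bigr)^{n+1}
 =e^{-(n+1)} .
\]
Since $s>3/2$, the Cauchy--Schwarz inequality gives
$\|\widehat q\|_{L^1}\le C(s)C_q$. Hence
$\|q-v\|_Y\le C'(s)C_q(n+1)^{-s}$. The claim follows from
$\|q-\cR\cP q\|_Y\le\|q-v\|_Y$ and \eqref{eq:dims}.
\end{proof}

The scattering equation enters only through the following published theorem.

\begin{lemma}[H\"ahner and Hohage \cite{HH01}]\label{lem:HH}
There is $\Cs=\Cs(k,s,\epsilon,C_q)$ such that, for $q,\tilde q\in\Qad$ and
$\rho>0$,
\[
 \|u_q^\infty-u_{\tilde q}^\infty\|_X\le\rho
 \quad\Longrightarrow\quad
 \|q-\tilde q\|_Y\le \Cs\bigl(\max\{1,\log(1/\rho)\}\bigr)^{-\hat s}.
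\]
\end{lemma}

We now apply Lemma~\ref{lem:average} directly to the pairs formed by encoded
data and projected contrasts.

\begin{theorem}[Uniform DeepONet bound for scattering]\label{thm:scattering}
Suppose Assumption~\ref{ass:analytic} holds, and put $c_0=9$. There are
constants $c_1,C_1,C_2,C_3>0$, depending only on $k,s,\epsilon,C_q,\Ca,a$,
with the following property. For all $L,n\in\mathbb N$ and all
$N>c_0(p+1)e^{c_1m}$, some ReLU network $\cA_N$ of depth $3$ and size at most
$N$ satisfies
\begin{equation}\label{eq:main}
 \sup_{q\in\Qpr}\|\cR\cA_N\cE_Lu_q^\infty-q\|_Y
 \le C_1\left[\frac1{c_1m}\log\frac{N}{c_0(p+1)}\right]^{-\hat s}
 +C_2m^{-\hat s/4}+C_3p^{-s/3}.
\end{equation}
In particular, the right-hand side bounds $\mathscr E$ whenever $\mu$ is the
law of $u_q^\infty$ under a prior concentrated on $\Qpr$.
\end{theorem}

\begin{proof}
Set
\[
 M=2\Ca\sum_\alpha e^{-a|\alpha|}
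  =2\Ca\Bigl(\sum_{l\ge0}(2l+1)e^{-al}\Bigr)^2\in[2,\infty),
 \qquad c_1=2a+2\log(5M).
\]
Let $T>1$ be the quantity in square brackets in \eqref{eq:main}, and put
$\delta=e^{-aT}$ and $t=\min\{T,L+1\}$. We verify \eqref{eq:onescale} for
\[
 \Gamma=\{(\cE_Lu_q^\infty,\ \cP q):q\in\Qpr\}.
\]

Let $q,\tilde q\in\Qpr$, and write $f=u_q^\infty$ and
$g=u_{\tilde q}^\infty$. Then $|\cE_Lf|_1\le2\sum_\alpha|f_\alpha|\le M$.
Suppose that $|\cE_Lf-\cE_Lg|_1<\delta$. Every index omitted by $\cE_L$ has
$|\alpha|\ge L+1$, so
\[
 \|f-g\|_X\le\sum_\alpha|f_\alpha-g_\alpha|
 \le\delta+2\Ca\sum_{|\alpha|\ge L+1}e^{-2a|\alpha|}
 \le e^{-aT}+Me^{-a(L+1)}\le e^{\kappa-at},
\]
where $\kappa=\log(2M)>0$. Since
$at=(at-\kappa)+\kappa\le(1+\kappa)\max\{1,at-\kappa\}$,
Lemma~\ref{lem:HH} yields
\[
 |\cP q-\cP\tilde q|_2\le\|q-\tilde q\|_Y\le C_1t^{-\hat s},
 \qquad C_1:=\Cs\Bigl(\frac{1+\kappa}{a}\Bigr)^{\hat s}.
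\]
Thus \eqref{eq:onescale} holds with $\eta=C_1t^{-\hat s}$.

Let $\cA_N$ be the network given by Lemma~\ref{lem:average}. It has depth $3$
and size at most
\[
 9(p+1)(5Me^{aT})^{2m}\le c_0(p+1)e^{c_1mT}=N .
\]
As $\cR$ is an isometry, Lemma~\ref{lem:jackson} gives, for every $q\in\Qpr$,
\[
 \|\cR\cA_N\cE_Lu_q^\infty-q\|_Y
 \le|\cA_N\cE_Lu_q^\infty-\cP q|_2+\|\cR\cP q-q\|_Y
 \le C_1t^{-\hat s}+C_3p^{-s/3}.
\]
Finally, $t^{-\hat s}\le T^{-\hat s}+2m^{-\hat s/4}$ by \eqref{eq:dims}. This
proves \eqref{eq:main} with $C_2=2C_1$.
\end{proof}

\begin{remark}
Since $\Lip(\cR)=\Lip(\cR\cP)=1$, the last assertion of
Theorem~\ref{thm:scattering} gives \cite[Theorem~4.5]{WLL26}. That statement
shares its constants $c_0,c_1$ with the intermediate result
\cite[Theorem~4.4]{WLL26}, and ours serve there too. Indeed, the lifted map
approximated in that result has its graph inside $\Gamma$, whichever selector
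defines it. Our network therefore approximates it uniformly to within
$C_1(T^{-\hat s}+L^{-\hat s})$.
\end{remark}

\begin{remark}
In \cite{WLL26} the constants $c_0,c_1$ may depend on $L$ and $p$, and joint
complexity estimates are left for future work. One such estimate follows from
\eqref{eq:main}. For $\varepsilon\in(0,1)$, take
$L=\lceil\varepsilon^{-1/\hat s}\rceil$, $n=\lceil\varepsilon^{-1/s}\rceil$
and $N=\lceil c_0(p+1)e^{c_1m(L+1)}\rceil$. The uniform error is then
$O(\varepsilon)$, with
\[
 m=O(\varepsilon^{-4/\hat s}),\qquad p=O(\varepsilon^{-3/s}),\qquad
 \log N=O(\varepsilon^{-5/\hat s}).
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Both main bounds of \cite{WLL26} follow from the network \eqref{eq:network}.
Stability places all solutions with nearby measurements in a small ball around
the true solution, and the network returns a convex combination of finitely
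many of them. Because the averaging is exact, there is no exceptional set to
estimate and no product to emulate. Like the original results, ours assert the
existence of accurate networks. We make no claim about training or about the
optimality of the exponents.

\end{document}
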